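# Sharp Communication Thresholds for Stochastic Mirror Descent in Rate-limited Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ nodes that each receive a stream of $T$ samples and communicate $\rho$ times per sample. Nokleby and Bajwa showed that accelerated mirror descent matches the centralized convergence rate on well-connected graphs with about $(mT)^{1/4}$ communication rounds. They left open the limits for general divergences, including the Kullback–Leibler divergence. We prove (i) an upper bound for every distance-generating function and (ii) a lower bound for every norm and every graph. In high dimension the two meet, up to logarithmic factors, for the simplex, all $\ell_p$ balls with $1\le p\le2$, and group-sparsity balls. The critical number of network-wide exchanges is
$$\min\{(mT)^{1/4},\ d^{1/3}(mT)^{1/6}\},$$
where $d=1$ for the simplex, $d=n^{2-2/p}$ for the $\ell_p$ ball in $\mathbb R^n$, and $d$ is the group size for group norms. Above this threshold the centralized rate is attained up to a universal constant. On the simplex, the conditions $\rho\gtrsim m^{1/4}T^{-3/4}$ and $T\gtrsim m^{1/3}$ thus improve to $\rho\gtrsim m^{1/6}T^{-5/6}$ and $T\gtrsim m^{1/5}$, and no further. In a fully connected network with $T\le m^2$, each message need only be one mini-batch gradient.

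## I. Introduction

Learning from a data stream is commonly posed as the stochastic optimization problem
$$\min_{x\in X}\ \psi(x)=E_\xi[\phi(x,\xi)],\qquad X\subset\mathbb R^n,$$
in which each sample $\xi$ supplies one noisy gradient. A single machine that processes $mT$ samples by mirror descent has error of order $1/\sqrt{mT}$. A network whose $m$ nodes see $T$ samples each is *order-optimal* if it does as well.

Nokleby and Bajwa [1] asked how slowly such a network can communicate. Let $\rho$ be the number of communication rounds per sample. On well-connected graphs, and up to logarithms, their accelerated method AD-SAMD is order-optimal when
$$\rho=\Omega(m^{1/4}T^{-3/4}),\qquad T=\Omega(m^{1/3}).\tag{1}$$
Their analysis needs a Lipschitz prox mapping, which rules out the Kullback–Leibler (KL) divergence. Its constants involve a norm-equivalence factor $C_*$, which they take to be $n$ for the $\ell_1$ norm.

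The exponents in (1) are the same in every geometry that [1] covers. We show that the best possible exponents depend on the geometry, and we determine them for the standard ones.

### A. Relationship to Prior Work

Mini-batched acceleration [2]–[4] has optimization error $O(1/S^2)$ after $S$ exchanges, which accounts for (1). For Euclidean problems, Woodworth et al. [5] proved a lower bound of order $\min\{1/(S\log m)^2,1/\sqrt T\}$, so the exponents in (1) are optimal there. Kluger et al. [6] give near-optimal Euclidean methods for gossip networks. We know of no corresponding threshold for non-Euclidean norms.

Parallel optimization with exact oracles was first studied by Nemirovski [7]. Randomized smoothing [8], combined with reweighting of gradients queried in advance [9], [10], reduces the number of rounds at a cost polynomial in the dimension. Nie et al. [11] extend this approach to $\ell_p$ with $p\ge2$. Acceleration through small KL neighborhoods appears in [12]. Faster sequential rates on the $\ell_1$ ball are known when regularity is measured in the Euclidean norm [13], [14], which is a stronger assumption than ours.

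For smooth problems with $1\le p<2$, Diakonikolas and Guzmán [15, Table 1] list a lower bound of $\tilde\Omega(\epsilon^{-2/5})$ rounds. The entry for $p=1$ is incompatible with the noiseless case of Theorem 1 below. We have not traced the discrepancy through their proof, and we use none of their results.

Our algorithm borrows reweighting from [9], [10], random sparsification from Maurey [16], and evaluation of gradients at running averages from [17]. Its analysis uses the Rademacher–Menshov dyadic decomposition. Our lower bound starts from Nesterov's chain function and uses the random masking of [5], [18]. Its penalty term plays the role of the wall function in [9].

### B. Our Contributions

First, we present *reweighted distributed stochastic approximation mirror descent* (RD-SAMD). It combines any distance-generating function with a polytope that encloses $X$. Its statistical error is that of centralized mirror descent, with no $C_*$ and no additional logarithm, under a second-moment assumption alone. With enough nodes, its optimization error decays as $1/S^3$.

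Second, we prove a lower bound for every norm and graph. It allows randomization, adaptive local steps, and messages of any length. The norm enters mainly through the Dvoretzky dimension of its dual.

Third, we show that the bounds match for a class of norms that runs from $\ell_1$ to $\ell_2$.

### C. Notation and Organization

Products, quotients, square roots, minima and inequalities of vectors are coordinatewise. We write $\Sigma_N$ for the probability simplex in $\mathbb R^N$ and $\mathsf H(z,z')=\|\sqrt z-\sqrt{z'}\|_2^2$. We use the standard inequalities
$$\mathrm{KL}\ge\mathsf H,\qquad \mathrm{KL}(z'\|z)\ge\tfrac12\|z-z'\|_1^2,\qquad \|z-z'\|_1^2\le4\mathsf H(z,z').$$
The letter $C$ denotes a universal constant that may change from line to line. A tilde hides fixed powers of logarithms of the problem size. These multiply a sufficient condition and divide a necessary one.

Section II sets up the problem. Sections III and IV give the upper and lower bounds, and Section V evaluates them. Section VI concludes. All proofs are in the appendix.

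## II. Problem Formulation

Let $X\subset\mathbb R^n$ be convex and compact, and let $\|\cdot\|$ be a norm with dual $\|\cdot\|_*$. The distance-generating function $\omega:X\to[0,D^2]$ is continuous and 1-strongly convex. Hence $X$ has diameter at most $3D$.

### A. Distributed Stochastic Composite Optimization

The objective $\psi=f+h$ is defined on a convex query set $Q\supseteq X$, and $\psi^*=\min_X\psi$. The function $f$ is convex with $L$-Lipschitz gradient, and $h$ is convex and $\mathcal M$-Lipschitz. The oracle satisfies
$$E\,G(x,\xi)=\nabla f(x)+s(x),\qquad E\|G(x,\xi)-E\,G(x,\xi)\|_*^2\le\sigma^2,$$
where $s(x)\in\partial h(x)$ and $\|s(x)\|_*\le\mathcal M$.

The nodes form a connected undirected graph of diameter $\Delta$ and share a random seed. In each of $T$ data-acquisition rounds, every node queries one point with a fresh independent sample. Communication rounds occur at fixed times, $\rho T$ in all. In each of them a node sends one vector in $\mathbb R^n$ to each neighbor. We also consider *long messages*, whose size is unrestricted. As in [1], we ignore rounding between the two clocks.

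### B. Mini-batching for Rate-Limited Networks

We describe algorithms in terms of $J$ virtual *workers*. In a *mini-batch round*, each worker computes two mini-batch gradients, and all $2J$ results are delivered to every node. Let $t_{\rm c}$ be the number of communication rounds that delivery takes. We use three implementations.

- On a fully connected graph, each node is a worker. Then $J=m$ and $t_{\rm c}=2$.
- On any graph, the queries are spread over the nodes, and the $2J$ sums are pipelined up and down a breadth-first tree. Taking $J=\Delta$ gives $t_{\rm c}\le6\Delta$.
- With long messages, $J$ is arbitrary and $t_{\rm c}=\Delta$.

### C. Problem Statement

A method is *order-optimal* if every node's output $\hat x\in X$ satisfies
$$E\psi(\hat x)-\psi^*=O\big(\sigma D/\sqrt{mT}\big),$$
which is the statistical term of centralized mirror descent [2]. As in [1], the nonsmooth part is small: we assume $\mathcal M=O(\sigma/\sqrt{mT})$. We seek the smallest $\rho$ and $T$ that permit order optimality. It is convenient to put
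$$\kappa=\frac{L\sqrt{mT}}{\sigma D}.$$

## III. Reweighted Distributed Stochastic Approximation Mirror Descent

Fix a polytope $\mathcal P=\mathrm{conv}\{a_1,\dots,a_N\}\supseteq X$ with $N\ge3$ and $\|a_i\|\le R$. RD-SAMD queries points of $\mathcal P$, so it requires $\mathcal P\subseteq Q$. When $X$ is the simplex or the $\ell_1$ ball, we take $\mathcal P=X$.

### A. Preliminaries

Let $A=[a_1,\dots,a_N]$ and $Z=\{z\in\Sigma_N:Az\in X\}$. Discard any coordinate that vanishes throughout $Z$. Let $z^*$ minimize $f(Az)$ over $Z$, and write $\mathrm{gap}(z)=f(Az)-f(Az^*)$. We use the regularizer
$$\Psi(z)=\frac{\omega(Az)}{D^2}+\frac{\sum_iz_i\log z_i}{\log N}+1\in[0,2].$$
Its first part controls the oracle noise, and its second part controls the reweighting. Define
$$\Lambda(\theta)=\max_{z\in Z}\{\langle\theta,z\rangle-\Psi(z)\},$$
and let $z(\theta)$ be the maximizer. Its coordinates are positive because the entropy has infinite slope at zero. Set
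$$U(\theta)=\Lambda(\theta)-\langle\theta,z^*\rangle+\Psi(z^*),\qquad 
\mathcal D(\theta,\theta')=\Lambda(\theta)-\Lambda(\theta')-\langle z(\theta'),\theta-\theta'\rangle .$$
Then $U\ge0$ and $U(0)\le2$. We measure noise in the seminorm
$$\|u\|_\circ^2=\inf\{D^2\|v\|_*^2+\|v'\|_\infty^2\log N:\ u=A^Tv+v'+t\mathbf 1,\ t\in\mathbb R\}.$$

**Lemma 1.** Write $z=z(\theta)$ and $z'=z(\theta')$. Then
$$\mathcal D(\theta,\theta')\ge\frac{\|A(z'-z)\|^2}{2D^2}+\frac{\mathrm{KL}(z'\|z)}{\log N}.\tag{2}$$
If $\theta$ and $v$ are fixed and $\theta'=\theta-v-\sum_l\zeta_l$ for martingale differences $\zeta_l$, then
$$E\Big[\langle v,z'-z^*\rangle+U(\theta')-U(\theta)+\tfrac12\mathcal D(\theta,\theta')\Big]\le\sum_lE\|\zeta_l\|_\circ^2.\tag{3}$$

Inequality (3) treats the samples of a mini-batch one at a time. The norm of their average is never needed, which is why $C_*$ disappears.

Next we smooth the objective. Fix $y\in Z$ and $B>0$. For $p\in\mathbb R_+^N$, let
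$$u(p)=\frac{By+p}{B+\|p\|_1},\qquad x(p)=Au(p),\qquad F(p)=(B+\|p\|_1)\,\mathrm{gap}(u(p)).$$
For a positive vector $c$, let $\mathrm{Po}_c(p)$ be the law of a vector with independent coordinates $c_i\cdot\mathrm{Poisson}(p_i/c_i)$. With $P\sim\mathrm{Po}_c(p)$, define
$$\Phi_c(p)=EF(P),\qquad V_c(p)=E\nabla F(P).$$

**Lemma 2.** Let $K=6LR^2/B$. The function $F$ is convex, and $\nabla F$ is $K$-Lipschitz from $\ell_1$ to $\ell_\infty$. The vector $\nabla F(p)-A^T\nabla f(x(p))$ is a multiple of $\mathbf 1$. Moreover $F\le\Phi_c$, $\langle V_c(p),z^*\rangle\le0$, and
$$-K\langle c,|p-q|\rangle\le\Phi_c(p)-\Phi_c(q)-\langle V_c(q),p-q\rangle\le K\|p-q\|_1^2+K\langle c,|p-q|\rangle,\tag{4}$$
$$\Phi_{c'}(p)\le\Phi_c(p)+K\langle p,(c'-c)_+\rangle,\tag{5}$$
$$E\|\nabla F(P)-\nabla F(p)\|_\infty^2\le2K^2\langle c,p\rangle.\tag{6}$$

### B. Description of RD-SAMD

In a mini-batch round, the workers predict the next $J$ small steps and query randomly sparsified versions of the predicted points. Every node then replays the steps locally. Likelihood ratios correct for the difference between the predicted and actual paths.

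Put $\tau=1/J$ and $t_j=(J-j+1)\tau$.

**Algorithm 1 (one mini-batch round).** The state is $(p,\theta,Y,w)$. The parameters are $\eta$, $\nu$ and a batch size $b$.

1. Set $\theta_0=\theta$, $z_0=z(\theta)$, $w\leftarrow\max(w,z_0)$, and $c=\nu w/(Y+w)$.
2. Worker $j$ sets $\bar p_j=p+j\tau z_0$ and draws $P_j\sim\mathrm{Po}_c(\bar p_j)$ independently, using the shared seed. It computes averages $g_j$ and $g_j'$ of $b$ oracle outputs at $x(P_j)$ and $x(\bar p_j)$, respectively. These are delivered to all nodes.
3. Write $\bar z_l=\min(z_l,2z_0)$ and $\tilde p_j=p+\tau\sum_{l=1}^j\bar z_l$. For $j=1,2,\dots$, compute
$$q_j=\tilde p_{j-1}+\tau\bar z_{j-1},\qquad W_j=\frac{d\,\mathrm{Po}_c(q_j)}{d\,\mathrm{Po}_c(\bar p_j)}(P_j),$$
$$\hat g_j=A^T\big(W_jg_j+(1-W_j)g_j'\big),\qquad\theta_j=\theta_{j-1}-\eta\tau\hat g_j,\qquad z_j=z(\theta_j).$$
Stop at the first index $e$ such that $\mathsf H(z_e,z_0)>\nu$ or $e=J$.
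4. Let $\delta=\frac\tau2\sum_{j=1}^et_jz_j$. Update
$$p\leftarrow p+\delta,\qquad Y\leftarrow Y+\delta,\qquad\theta\leftarrow\frac{\theta_0}2+\frac\tau2\sum_{j=1}^J\theta_{\min(j,e)}.$$

The smoothing error grows with $\|w\|_1$, the mass of the running maximum of the iterates. To keep this mass small, we pull the state slightly backward at every dyadic time scale.

**Algorithm 2 (one epoch of $k=2^\ell$ rounds, started from $y\in Z$).** Let $\beta=1/(2\ell)$.

1. Define Block(0) to be Algorithm 1.
2. For $i\ge1$, Block($i$) records the entry state $(p^{\rm in},\theta^{\rm in})$, runs Block($i-1$) twice, and then sets
$$(p,\theta)\leftarrow(1-\beta)(p,\theta)+\beta(p^{\rm in},\theta^{\rm in}).$$
3. Initialize $p=Y=\theta=0$ and $w=z(0)$, and run Block($\ell$).
4. If $\|p\|_1\ge k/32$, return $y'=u(p)$. Otherwise report failure.

RD-SAMD runs epochs with geometrically decreasing target errors and retries a failed epoch with a coarser target. Appendix D gives the schedule.

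### C. Convergence Analysis

We first show that an epoch contracts the gap to optimality.

**Lemma 3.** There are universal constants $C_1\ge8$ and $C_2$ with the following property. Let $\ell\ge3$, $0<\gamma\le1$, and
$$\epsilon\ge\frac{\sigma D}{\sqrt{kJb}}+\mathcal MD+C_2LR^2\,\frac{\ell^4\log^2N}{\gamma^3}\Big(\frac1{k^3}+\frac1{k^2\sqrt J}\Big).\tag{7}$$
Run an epoch with $B=\gamma k$, $\eta=1/(k\epsilon)$ and $\nu=C_1\ell\log N/(\gamma k)$. Then
$$\Pr(\text{failure})\le\gamma\big(1+\mathrm{gap}(y)/\epsilon\big),\qquad E[\mathrm{gap}(y');\text{success}]\le C_1\big(\gamma\,\mathrm{gap}(y)+\epsilon\big).$$

Chaining epochs gives the main upper bound.

**Theorem 1.** Let $S\ge2$, and suppose that each worker may draw $T_w\ge S$ samples. RD-SAMD uses at most $S$ mini-batch rounds and returns $\hat x\in X$ with
$$E\psi(\hat x)-\psi^*\le C\left[\frac{\sigma D}{\sqrt{JT_w}}+\mathcal MD+LR^2\log^{13}\!S\,\log^2\!N\Big(\frac1{S^3}+\frac1{S^2\sqrt J}\Big)\right].$$

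When $R$ is large, ordinary acceleration is preferable. Lemma 1 gives the familiar bound for it in every geometry.

**Proposition 1.** Accelerated dual averaging with $S$ mini-batches of size $b$ queries only points of $X$ and has expected error at most
$$C\big[\sigma D/\sqrt{Sb}+\mathcal MD+LD^2/S^2\big].$$

**Corollary 1.** Let $S_1=\max\{1,(R^2\kappa)^{1/3}\}$. RD-SAMD is order-optimal provided
$$J=\Omega(S_1^2),\qquad T=\tilde\Omega(S_1),\qquad mT=\tilde\Omega(JS_1),\qquad\rho=\tilde\Omega(t_{\rm c}S_1/T).$$
Let $S_2=\max\{1,D\sqrt\kappa\}$. Accelerated dual averaging is order-optimal provided $T=\Omega(S_2)$ and $\rho=\Omega(\Delta S_2/T)$.

### D. Discussion

The exponent 3 has a simple explanation. In a typical round, the mirror iterate moves a Hellinger distance of about $S^{-1/2}$. It enters the running average with weight about $1/S$, so the prediction is off by $S^{-3/2}$. Likelihood ratios can correct a shift of this size if the random perturbation is equally large. By smoothness, such a perturbation changes the objective by about $S^{-3}$.

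The method also helps when there are too few nodes for Corollary 1. On the simplex with a fully connected graph and fixed $L,\sigma$, Theorem 1 gives order optimality with $\tilde O((mT)^{1/6}+T^{1/4})$ rounds of single-vector messages.

## IV. A Lower Bound for Every Norm and Graph

In this section $X$ is the unit ball of $\|\cdot\|$, $h=0$, and $Q=\mathbb R^n$. Long messages are allowed. For a standard Gaussian vector $g$, put
$$\mu=E\|g\|,\qquad\mu_*=E\|g\|_*,\qquad r_2=\max_{x\in X}\|x\|_2,$$
$$d_*=(\mu_*/r_2)^2,\qquad\chi=\mu\mu_*/n.$$
The quantity $d_*$ is the Dvoretzky dimension of the dual norm. Since $\mu_*\ge E|\langle g,x\rangle|$ for every $x\in X$, we have $d_*\ge2/\pi$.

### A. Description of the Hard Instance

Let $v_1,\dots,v_k$ be independent standard Gaussian vectors in $\mathbb R^n$. Set
$$a^2=8\log(80kmT),\qquad\delta=\frac n{320\mu k^{3/2}},\qquad\Pi(x)=\sqrt{\delta^2+a^2\|x\|_2^2}.$$
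Write $y_0(x)=4k\delta$ and $y_j(x)=\langle v_j,x\rangle$ for $j\ge1$. With $\varphi(t)=\max_{0\le s\le\delta}(st-s^2/2)$, define
$$f_j(x)=\varphi\big(y_{j-1}(x)-y_j(x)-\Pi(x)\big),\qquad\bar f(x)=\sum_{j=1}^kf_j(x)+k\delta(\Pi(x)-\delta).$$
The threshold $\Pi(x)$ grows with the fluctuations that $x$ produces in the unknown $y_j$. Thus even a sparse query cannot activate distant links. The last term of $\bar f$ restores convexity.

The objective is $f=\lambda\bar f$ for a scale $\lambda>0$. Let
$$j(x)=1+\max\big(\{0\}\cup\{1\le l\le k:|y_l(x)|>\Pi(x)/2\}\big).$$
With $f_{k+1}=0$ and $\xi\sim\mathrm{Bernoulli}(\alpha)$, the oracle is
$$G(x,\xi)=\nabla f(x)+\lambda(\xi/\alpha-1)\nabla f_{j(x)}(x).$$
It is unbiased.

### B. Convergence Limits

**Lemma 4.** Suppose $n\ge128a^2k^3$. The function $\bar f$ is convex, and with probability at least $4/5$ all of the following hold:

1. $\nabla\bar f$ is Lipschitz with constant $C(\mu_*^2+ka^2r_2^2)$.
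2. The oracle variance is at most $C(\lambda\delta a\mu_*)^2(1-\alpha)/\alpha$.
3. Every $x$ with $|y_k(x)|\le\Pi(x)/2$ satisfies $\bar f(x)-\min_X\bar f\ge\frac58k\delta^2$.

**Theorem 2.** Let $r\ge0$ be an integer, and let $m_r$ be the largest number of nodes in a graph ball of radius $r$. Put
$$S=\min\{T,\ 1+\rho T/(r+1)\},$$
and suppose $n\ge CS^3\log^4(2mT)$. For every algorithm and every node, there is an admissible instance on which that node's output satisfies
$$E\psi(\hat x)-\psi^*\ge\frac1C\min\left\{\frac{L\min\{1,d_*/S\}}{\chi^2S^2\log^4(2mT)},\ \frac{\sigma}{\chi\sqrt{m_rT\log(2mT)}}\right\}.$$

### C. Discussion

The second term is the statistical rate of the nodes in one ball. To do much better, a network must exchange information over greater distances, and the first term then applies.

Every norm has a linear change of coordinates in which $\chi\le C\log(2n)$. This is the $MM^*$ estimate of Figiel, Tomczak-Jaegermann and Pisier [19, Chs. 2–3]. Since $d_*\ge2/\pi$, the first term of Theorem 2 is then $\tilde\Omega(L/S^3)$. Thus, in high dimension, no norm permits a better exponent than the 3 in Theorem 1.

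## V. Examples: The Simplex, $\ell_p$ Norms and Group Norms

Call a norm *balanced* if $\|x\|_2\le\|x\|\le\|x\|_1$ and it is invariant under sign changes and under a transitive group of coordinate permutations. Its *index* is $d=\|\mathbf 1\|_*^2$.

The $\ell_p$ norms with $1\le p\le2$ are balanced. So is the group norm, which sums the Euclidean norms of equal-sized blocks. All of these admit $D^2=O(\log n)$ [20].

**Corollary 2.** Fix $L,\sigma>0$. Let $X$ be either

- the unit ball of a balanced norm, with $D=\tilde O(1)$ and $Q\supseteq\{x:\|x\|_1\le\sqrt d\}$; or
- the simplex with the $\ell_1$ norm and the entropy, with $Q=X$ and $d=1$.

Define
$$S^\star=\min\{(mT)^{1/4},\ d^{1/3}(mT)^{1/6}\}.$$
Suppose that $m$ and $n/(S^\star)^3$ exceed a sufficiently large fixed power of $\log(mTn)$. Suppose also that the graph is vertex-transitive or has polylogarithmic diameter. Then order optimality requires
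$$T=\tilde\Omega(S^\star),\qquad\rho=\tilde\Omega(\Delta S^\star/T).\tag{8}$$
Conditions (8) are also sufficient in each of the following cases:

1. Messages are long.
2. Messages are single vectors, the graph is fully connected or a cycle, and $m\ge(S^\star)^2$.
3. Messages are single vectors and $d\ge(mT)^{1/4}$.

The thresholds are as follows.

| Geometry | $d$ | $S^\star$ |
|---|---|---|
| Simplex with KL, or $\ell_1$ ball | $1$ | $(mT)^{1/6}$ |
| Group norm, blocks of size $g$ | $g$ | $\min\{(mT)^{1/4},\,g^{1/3}(mT)^{1/6}\}$ |
| $\ell_p$ ball | $n^{2-2/p}$ | $\min\{(mT)^{1/4},\,n^{2(p-1)/(3p)}(mT)^{1/6}\}$ |
| Euclidean ball | $n$ | $(mT)^{1/4}$ |

The requirement $m\ge(S^\star)^2$ holds whenever $T\le m$, which includes both scalings simulated in [1]. On the simplex it holds whenever $T\le m^2$.

The exponents in (1) are therefore optimal when $d\ge(mT)^{1/4}$, and they can be improved when $d$ is polynomially smaller. For example, take $n=mT$. The exponent of $mT$ in $S^\star$ rises from $1/6$ at $p=1$ to $1/4$ at $p=8/7$ and is constant afterward.

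## VI. Conclusion

We have determined, up to logarithms, how slowly a network can communicate while matching centralized mirror descent in the standard high-dimensional geometries. The KL geometry, which [1] excludes, needs the least communication.

Several limitations remain. Our logarithmic factors are large, and we make no claim of practical speed. For $\ell_p$ balls with $p>1$ and for group balls, RD-SAMD queries points outside $X$. We retain the assumption of [1] that the nonsmooth component is small. Finally, the threshold for single-vector messages is open outside the cases in Corollary 2, notably on bounded-degree expanders.

## Appendix

### A. Proof of Lemma 1

By definition,
$$\mathcal D(\theta,\theta')=[\Psi(z')-\langle\theta,z'\rangle]-[\Psi(z)-\langle\theta,z\rangle].$$
The point $z$ minimizes $\Psi-\langle\theta,\cdot\rangle$, so the directional derivative of this function toward $z'$ is nonnegative. Strong convexity of $\omega$ and the Bregman identity for the entropy give (2).

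For $\theta'=\theta+u$ we have $\Lambda(\theta')-\Lambda(\theta)-\langle u,z\rangle=\langle u,z'-z\rangle-\mathcal D(\theta,\theta')$. Combining (2) with Pinsker's and Young's inequalities gives
$$\Lambda(\theta+u)\le\Lambda(\theta)+\langle u,z(\theta)\rangle+\tfrac12\|u\|_\circ^2.\tag{9}$$

Now let $\zeta=\sum_l\zeta_l$. We have $U(\theta')-U(\theta)=-\langle v+\zeta,z'-z^*\rangle-\mathcal D(\theta,\theta')$ and $E\zeta=0$. Hence the left side of (3) equals
$$\tfrac12E[\langle-2\zeta,z'\rangle-\mathcal D(\theta,\theta')]=\tfrac12E[\langle\theta-2\zeta,z'\rangle-\Psi(z')-\Lambda(\theta)]\le\tfrac12E[\Lambda(\theta-2\zeta)-\Lambda(\theta)].$$
Apply (9) to the increments $-2\zeta_l$ in order. The linear terms have mean zero, which proves (3). ∎

### B. Proof of Lemma 2

Write $\tilde f=\mathrm{gap}$ and $L_1=LR^2$. The gradient $\nabla\tilde f(u)=A^T\nabla f(Au)$ is $L_1$-Lipschitz from $\ell_1$ to $\ell_\infty$. The function $F$ is a translated perspective of $\tilde f$, so it is convex, and Jensen's inequality gives $F\le\Phi_c$.

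With $u=u(p)$,
$$\partial_iF(p)=\tilde f(u)+\langle\nabla\tilde f(u),e_i-u\rangle.$$
This proves the claim about multiples of $\mathbf 1$. It also gives $\langle\nabla F(p),z^*\rangle\le\tilde f(z^*)=0$. With $u'=u(p')$,
$$\partial_iF(p)-\partial_iF(p')=[\tilde f(u)-\tilde f(u')-\langle\nabla\tilde f(u'),u-u'\rangle]+\langle\nabla\tilde f(u)-\nabla\tilde f(u'),e_i-u\rangle.$$
Its absolute value is at most $3L_1\|u-u'\|_1\le6L_1\|p-p'\|_1/B$.

Below we use the Poisson identity $E[P_i\,g(P)]=p_iE\,g(P+c_ie_i)$.

*Proof of (4).* Let $P^0,P^+,P^-$ be independent, with laws $\mathrm{Po}_c$ at $\min(p,q)$, $(p-q)_+$ and $(q-p)_+$. Put $P=P^0+P^+$ and $P'=P^0+P^-$. Convexity gives
$$F(P)-F(P')\ge\langle\nabla F(P'),P^+-P^-\rangle.$$
The vector $P^+$ is independent of $P'$. The Poisson identity gives
$$E[P_i^-\partial_iF(P')]\le(q_i-p_i)_+\big(V_c(q)_i+Kc_i\big).$$
This proves the lower bound. The same coupling shows that $\|V_c(p)-V_c(q)\|_\infty\le K\|p-q\|_1$. Exchanging $p$ and $q$ in the lower bound then gives the upper bound.

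*Proof of (5).* Change one coordinate at a time. If $c_i'>c_i$, keep each atom of $P_i$ with probability $c_i/c_i'$ and give it size $c_i'$. The result $P_i'$ has the required law, with
$$E[P_i'\mid P]=P_i,\qquad E(P_i'-P_i)^2=p_i(c_i'-c_i).$$
By convexity and smoothness, $EF$ increases by an amount between $0$ and $Kp_i(c_i'-c_i)/2$. In particular, decreasing $c_i$ cannot increase $EF$.

*Proof of (6).* Suppose $\partial_iF(p)-\partial_iF(P)=s>0$. The function $F(\cdot)-F(p)-\langle\nabla F(p),\cdot-p\rangle$ is nonnegative on the orthant. Moving from $P$ to $P+(s/K)e_i$ lowers it by at least $s^2/(2K)$, so its value at $P$ is at least $s^2/(2K)$. For $s<0$, exchange $p$ and $P$. Adding the two Bregman divergences gives
$$\|\nabla F(P)-\nabla F(p)\|_\infty^2\le2K\langle\nabla F(P)-\nabla F(p),P-p\rangle.$$
The inner product has mean $\sum_ip_iE[\partial_iF(P+c_ie_i)-\partial_iF(P)]\le K\langle c,p\rangle$. ∎

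### C. Proof of Lemma 3

Each increment $\delta$ of $p$ is multiplied by $1-\beta$ at most $\ell$ times, and $(1-\beta)^\ell\ge1/2$. Hence $Y/2\le p\le Y$ throughout. Also $p$ is a nonnegative combination of points of $Z$, so $u(p)\in Z$ and $F(p)\ge0$.

We track the energy
$$\mathcal E=\Phi_c(p)+U(\theta)/\eta,$$
using the current $c$, which is initially $\nu\mathbf 1$. The energy starts at a value of at most $B\,\mathrm{gap}(y)+2/\eta$, and it is always at least $F(p)$.

**Step 1: the reweighted gradients.** Fix a round and let $r_l=z_l-\bar z_l$. Coordinatewise,
$$r_l\le2(\sqrt{z_l}-\sqrt{z_0})^2,\qquad(\bar z_l-z_0)^2/z_0\le6(\sqrt{z_l}-\sqrt{z_0})^2.\tag{10}$$
The first inequality follows from $s^2-2\le2(s-1)^2$, and the second from $(1+\sqrt2)^2\le6$.

For $j\le e$, the vector $q_j-\bar p_j$ is a sum of $j$ terms $\tau(\bar z_l-z_0)$, each with $\mathsf H(z_l,z_0)\le\nu$. Since $w\ge z_0$,
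$$c\bar p_j\ge\frac{\nu z_0}{Y+z_0}\Big(\frac Y2+j\tau z_0\Big)\ge\frac{\nu j\tau z_0}2.$$
It follows that
$$\Big\|\frac{(q_j-\bar p_j)^2}{c\bar p_j}\Big\|_1\le12,\qquad\|q_j-\bar p_j\|_1\le2\sqrt\nu.$$
Also $q_j\le2\bar p_j$ and $\langle c,\bar p_j\rangle\le\nu\|w\|_1$.

Multiplying out the Poisson probabilities gives
$$W_j^2\,d\mathrm{Po}_c(\bar p_j)=\exp\Big(\Big\|\frac{(q_j-\bar p_j)^2}{c\bar p_j}\Big\|_1\Big)\,d\mathrm{Po}_c(q'),\qquad q'=q_j^2/\bar p_j.$$
Here $q'\le4\bar p_j$ and $\|q'-\bar p_j\|_1\le6\sqrt\nu$.

Let $E_j$ denote expectation given the earlier rounds and the data of workers $1,\dots,j-1$. These determine $q_j$ and the event $\{j\le e\}$. On that event, (6) applied at $q'$ and the Lipschitz bound on $\nabla F$ give
$$E_jW_j^2\le C,\qquad E_j\big[W_j^2\|\nabla F(P_j)-\nabla F(\bar p_j)\|_\infty^2\big]\le CK^2\nu\|w\|_1.$$

Given $P_j$ as well, the mean of $\hat g_j$ is, modulo $\mathbf 1$,
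$$\nabla F(\bar p_j)+W_j\big(\nabla F(P_j)-\nabla F(\bar p_j)\big)+A^T\big(W_js(x(P_j))+(1-W_j)s(x(\bar p_j))\big).$$
Thus $E_j\hat g_j=V_c(q_j)+A^T\bar s$ modulo $\mathbf 1$, with $\|\bar s\|_*\le\mathcal M$.

Reveal $P_j$ first and then the $2b$ oracle outputs. This writes $\hat g_j-E_j\hat g_j$ as a sum of martingale differences. Their expected squared seminorms total at most
$$\mathcal V=C\big[K^2\nu\|w\|_1\log N+D^2(\mathcal M^2+\sigma^2/b)\big].$$
Define
$$I_j=\tau\langle V_c(q_j),z_j-z^*\rangle+\frac{U(\theta_j)-U(\theta_{j-1})}\eta+2K\tau^2\|z_j-z_{j-1}\|_1^2.$$
Condition (7) implies $8K\tau^2\eta\log N\le1$. By (2), the last term of $I_j$ is therefore at most $\mathcal D(\theta_{j-1},\theta_j)/(2\eta)$. Inequality (3) now gives
$$E_jI_j\le3\tau\mathcal MD+\eta\tau^2\mathcal V\qquad\text{on }\{j\le e\}.\tag{11}$$

**Step 2: one round.** Put $\hat p_j=\tilde p_j+t_jr_j$ for $j\le e$, and $\hat p_j=\tilde p_e$ for $j>e$. Then
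$$p+\delta=\tfrac12p+\tfrac\tau2\sum_{j=1}^J\hat p_j.$$
Because $t_{j+1}=t_j-\tau$, telescoping gives
$$\tau\sum_{j=1}^J\Phi_c(\hat p_j)-\Phi_c(p)=\sum_{j\le e}\Big\{\tau\big[\Phi_c(\hat p_j)-\Phi_c(\tilde p_{j-1})\big]+(t_j-\tau)\big[\Phi_c(\tilde p_j)-\Phi_c(\tilde p_{j-1})\big]\Big\}.\tag{12}$$
For $p'\in\{\hat p_j,\tilde p_j\}$, the two sides of (4) at $q_j$ yield
$$\Phi_c(p')-\Phi_c(\tilde p_{j-1})\le\langle V_c(q_j),p'-\tilde p_{j-1}\rangle+K\|p'-q_j\|_1^2+K\langle c,\,p'-\tilde p_{j-1}+2\tau\bar z_{j-1}\rangle.$$
Insert these bounds into (12). The three kinds of terms contribute as follows.

- The inner products with $V_c$ sum to $\sum_{j\le e}t_j\tau\langle V_c(q_j),z_j\rangle$.
- The quadratic terms sum to at most $2K\sum_{j\le e}\big(t_j\tau^2\|z_j-z_{j-1}\|_1^2+\tau t_j^2\|r_j\|_1^2\big)$.
- The terms in $c$ sum to at most $6K\langle c,\delta\rangle+2K\tau\nu$, since $t_j$ decreases and $c\le\nu\mathbf 1$.

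Define the within-round movement
$$\vec s=\tau\sum_{j=1}^J\big(\sqrt{z_{\min(j,e)}}-\sqrt{z_0}\big)^2,\qquad s=\|\vec s\|_1\ge t_e\mathsf H(z_e,z_0).$$
By (10), $\|r_j\|_1\le2\nu$ for $j<e$. Since $\|r_e\|_1\le1$, (10) also gives $t_e^2\|r_e\|_1^2\le2s$.

For any convex combination $(\bar p,\bar\theta)=\sum_i\lambda_i(p^i,\theta^i)$, the lower bound in (4) and the definition of $\mathcal D$ give
$$\Phi_c(\bar p)\le\sum_i\lambda_i\Phi_c(p^i)+K\Big\langle c,\sum_i\lambda_i|p^i-\bar p|\Big\rangle,\qquad U(\bar\theta)=\sum_i\lambda_iU(\theta^i)-\mathcal G,\tag{13}$$
where, by (2), the *gain* $\mathcal G$ satisfies
$$\mathcal G=\sum_i\lambda_i\mathcal D(\theta^i,\bar\theta)\ge\frac{1}{\log N}\sum_i\lambda_i\mathsf H(z(\theta^i),z(\bar\theta)).$$

Apply (13) to line 4 of Algorithm 1. All the averaged points dominate $p$, so the error term is at most $2K\langle c,\delta\rangle$. We also have
$$\tau\sum_{j=1}^JU(\theta_{\min(j,e)})-U(\theta_0)=\sum_{j\le e}t_j\big(U(\theta_j)-U(\theta_{j-1})\big).$$
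Using $\langle V_c,z^*\rangle\le0$, we conclude that lines 2–4 change the energy by at most
$$\tfrac12\sum_{j\le e}t_jI_j+5K\langle c,\delta\rangle+K(\tau\nu+4\nu^2+2\tau s)-\mathcal G/\eta.\tag{14}$$
Let $z^+$ be the mirror iterate after line 4. Since $\mathsf H(z_j,z_0)\le2\mathsf H(z_j,z^+)+2\mathsf H(z^+,z_0)$,
$$\mathcal G\ge\frac{s+\mathsf H(z^+,z_0)}{6\log N}.\tag{15}$$

**Step 3: the running maximum.** Index the rounds by $t$. Let $Y_t,w_t,c_t$ be the values used to define $c$ in line 1 of round $t$, and let index $0$ denote the initial values. Define
$$\vec\Gamma=\sum_t\vec s_t+\sum_{\text{blocks}}\big(\sqrt{z^{\rm out}}-\sqrt{z^{\rm in}}\big)^2,\qquad\Gamma=\|\vec\Gamma\|_1.$$
The second sum runs over blocks of all levels, including level 0. The points $z^{\rm in}$ and $z^{\rm out}$ are the mirror iterates on entry and exit.

The rounds preceding any given round form at most $\ell$ consecutive complete blocks. By Cauchy–Schwarz,
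$$w_t\le\bar w:=(\ell+1)\big(z(0)+\vec\Gamma\big),\qquad\|\bar w\|_1\le2\ell(1+\Gamma).$$
In each round, $\delta\le z_0+\vec s\le2\bar w$.

Put $\bar c_t=\nu\bar w/(Y_t+\bar w)$. Then $c_{t'}\le\bar c_t$ for all $t'\ge t$. Since $x\le2\log(1+x)$ on $[0,2]$ and $Y_{t+1}=Y_t+\delta_t$, summing in each coordinate gives
$$\sum_t\langle\bar c_t,\delta_t\rangle\le2\nu\|\bar w\|_1\log(1+2k)\le C\nu\ell^2(1+\Gamma).\tag{16}$$
Finally, suppose that $t'\le t''\le t$ and $p\le Y_{t''}$. Then
$$p\,(c_t-c_{t'})_+\le\nu Y_{t''}\Big(\frac{w_t}{Y_{t''}+w_t}-\frac{w_{t'}}{Y_{t''}+w_{t'}}\Big)\le\nu(w_t-w_{t'}).\tag{17}$$
By (5) and (17), all updates of $c$ in line 1 together cost at most $K\nu\|\bar w\|_1$.

**Step 4: the blocks.** Consider a block of level at least 1 that comprises rounds $t',\dots,t''$. Let $\mathcal E^{\rm end}$ be the energy just before its final averaging. Apply (13), and use (5) and (17) to compare the old and new values of $c$ at $p^{\rm in}$. This gives
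$$\mathcal E^{\rm out}-\mathcal E^{\rm in}\le(1-\beta)(\mathcal E^{\rm end}-\mathcal E^{\rm in})-\frac{\beta\,\mathsf H(z^{\rm out},z^{\rm in})}{\eta\log N}+\beta K\Big(2\sum_{t=t'}^{t''}\langle\bar c_t,\delta_t\rangle+\nu\|w_{t''}-w_{t'-1}\|_1\Big).$$

Unroll this recursion. Every round receives the same deterministic multiplier $(1-\beta)^\ell$, so (11) applies when we take expectations. All other multipliers lie in $[1/2,1]$.

By (15) and $\beta\le1/6$, the gains lower the energy by at least $\Gamma/(4\eta\ell\log N)$. The blocks of each level partition the rounds, and $\beta\ell=1/2$. By (16), the block errors, the terms $5K\langle c_t,\delta_t\rangle$, and the updates of $c$ therefore total at most $CK\nu\ell^2(1+\Gamma)$.

Combining these bounds with (11) and (14), the final state satisfies
$$EF(p)+\frac{E\Gamma}{4\eta\ell\log N}\le B\,\mathrm{gap}(y)+\frac2\eta+Ck\mathcal MD+C\eta\tau kD^2\Big(\mathcal M^2+\frac{\sigma^2}b\Big)+Kk(\tau\nu+4\nu^2)+\Xi\,(1+E\Gamma),$$
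where
$$\Xi=C\big(K\nu\ell^2+\eta\tau kK^2\nu\ell\log N+K\tau\big).$$

**Step 5: conclusion.** Substitute $K=6LR^2/(\gamma k)$ and the values of $\eta$ and $\nu$. For any $C_1$, a sufficiently large $C_2$ in (7) ensures
$$\Xi\le\frac{k\epsilon}{8\ell\log N},\qquad K(\tau\nu+4\nu^2)\le\epsilon.$$
Since $\Gamma$ is bounded, we may rearrange to obtain
$$EF(p)+\frac{k\epsilon\,E\Gamma}{8\ell\log N}\le k\big(\gamma\,\mathrm{gap}(y)+C_0\epsilon\big).\tag{18}$$
Here $C_0\ge1$ is universal and does not depend on $C_1$. Take $C_1=32C_0$.

On success, $\mathrm{gap}(y')\le32F(p)/k$, so (18) proves the second claim.

A round with $e\ge J/2$ has $\|\delta\|_1\ge1/8$. A round with $e<J/2$ has $s\ge\nu/2$. Hence
$$\|p\|_1\ge\tfrac1{16}(k-2\Gamma/\nu),$$
and failure implies $\Gamma>k\nu/4$. Markov's inequality and (18) prove the first claim. ∎

### D. Proof of Theorem 1

We first describe a one-round *fallback*. Average $n_0$ oracle outputs at $x_0=Az(0)$ to obtain $\bar g$, and return $z'=z(-A^T\bar g/\epsilon)$. Smoothness and convexity give
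$$\mathrm{gap}(z')\le\langle\nabla f(x_0),A(z'-z^*)\rangle+2LR^2.$$
If $\epsilon\ge\max\{\sigma D/\sqrt{n_0},\mathcal MD,LR^2\}$, then (3) yields $E\,\mathrm{gap}(z')\le8\epsilon$. For $S<4608$, this alone gives the required bound on the gap.

Otherwise, choose the largest $\ell\ge3$ with $64\ell^22^\ell\le S$. Set
$$k=2^\ell,\qquad I=3\ell,\qquad\gamma=\frac1{20C_1I},\qquad b_0=\Big\lfloor\frac{T_w}{8k}\Big\rfloor.$$
Let $\epsilon_0$ be the right side of (7) with $b=b_0$. Put $\epsilon_i=2^i\epsilon_0$ and $b_i=\lceil4^{-i}b_0\rceil$.

For $i<I$, *attempt $i$* is an epoch with parameters $(\epsilon_i,b_i)$, which satisfy (7). Attempt $I$ is the fallback with $\epsilon=\epsilon_I\ge LR^2$ and $n_0=kJb_I$. It always succeeds.

RD-SAMD obtains its first point from attempt $I$. It then runs stages $i=I-1,\dots,0$. Stage $i$ makes attempts $i,i+1,\dots$ from the same point $y$, with fresh randomness, and keeps the first success.

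Fix a stage $i$ and condition on $y$. Let $\pi_j$ be the probability of reaching attempt $j$. Lemma 3 gives
$$\pi_{j+1}\epsilon_{j+1}\le2\gamma\pi_j(\epsilon_j+\mathrm{gap}(y)).$$
Summing over $j$ yields $\sum_j\pi_j\epsilon_j\le2\epsilon_i+4\gamma I\,\mathrm{gap}(y)$. The expected gap after the stage is therefore at most
$$C_1\Big(\gamma I\,\mathrm{gap}(y)+\sum_j\pi_j\epsilon_j\Big)\le\tfrac14\mathrm{gap}(y)+2C_1\epsilon_i.$$
By induction, the expected gap after stage $i$ is at most $4C_1\epsilon_i$.

Attempt $i$ is made at most $i+1$ times. Hence there are at most $16\ell^2k\le S$ rounds, and each worker draws at most
$$2k\sum_{i=0}^I(i+1)b_i\le4kb_0+32\ell^2k\le T_w$$
samples.

The output is $\hat x=Ay$ for the last point $y$, and $\psi(\hat x)-\psi^*\le\mathrm{gap}(y)+3\mathcal MD$. Substituting $kb_0\ge T_w/16$ and $k\ge S/(C\log^2S)$ into $\epsilon_0$ completes the proof. ∎

### E. Proof of Proposition 1

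Use Lemma 1 with any polytope that contains $X$. Let $s_t=t(t+1)/2$, $\theta_0=0$ and $z_t=z(\theta_t)$. Iterate
$$x_t=\frac{s_{t-1}y_{t-1}+tAz_{t-1}}{s_t},\qquad\theta_t=\theta_{t-1}-\eta tA^T\bar g_t,\qquad y_t=\frac{s_{t-1}y_{t-1}+tAz_t}{s_t},$$
where $\bar g_t$ is a mini-batch gradient at $x_t$. With $f^*=\min_Xf$, smoothness and convexity give
$$s_t(f(y_t)-f^*)-s_{t-1}(f(y_{t-1})-f^*)\le t\langle\nabla f(x_t),A(z_t-z^*)\rangle+L\|A(z_t-z_{t-1})\|^2.$$
If $\eta\le1/(4LD^2)$, then (2) bounds the last term by $\mathcal D(\theta_{t-1},\theta_t)/(2\eta)$. Summing (3) over $t$ gives
$$s_S\,E[f(y_S)-f^*]\le2/\eta+\eta S^3D^2\sigma^2/b+3\mathcal MD\,s_S.$$
Optimize over $\eta$, and add $3\mathcal MD$ to pass from $f$ to $\psi$. ∎

### F. Proof of Corollary 1

Take $T_w=\lfloor mT/(4J)\rfloor$, and let $S$ be $S_1$ times a sufficiently large polylogarithmic factor. The hypotheses give $S\le\min\{T_w,T/4\}$.

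The nodes alternate between sampling and communicating, and they discard samples that arrive while they communicate. With the queries spread evenly, sampling takes at most $JT_w/m+S\le T/2$ data-acquisition rounds. Communication takes $St_{\rm c}/\rho\le T/2$ more.

Since $J=\Omega(S_1^2)$, the last term of Theorem 1 is $O(LR^2/S_1^3)=O(\sigma D/\sqrt{mT})$. This proves the first claim.

For the second claim, use Proposition 1 with $S=\lceil S_2\rceil$ and $Sb=\Theta(mT)$. Each round needs one network-wide sum, which takes at most $2\Delta$ communication rounds. ∎

### G. Proof of Lemma 4

We have
$$f_j+\delta\Pi=\max_{0\le s\le\delta}\{s(y_{j-1}-y_j)+(\delta-s)\Pi-s^2/2\}.$$
This is a maximum of convex functions, so $\bar f$ is convex.

Let $\mathbf V$ be the matrix with rows $v_j^T$. We use three standard Gaussian estimates [21], [22]:

- Chevet's inequality: $E\max_{x\in X}\|\mathbf Vx\|_2\le C(\mu_*+r_2\sqrt k)$.
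- Concentration of the $r_2$-Lipschitz function $\|\cdot\|_*$: $\Pr(\|v_j\|_*>\mu_*+ar_2)\le e^{-a^2/2}$.
- The smallest singular value bound: $\Pr(s_{\min}(\mathbf V)<\sqrt n-\sqrt k-t)\le e^{-t^2/2}$.

Let $x^\circ=4k\delta\,\mathbf V^T(\mathbf V\mathbf V^T)^{-1}\mathbf 1$. By rotation invariance its direction is uniform, so $E[\|x^\circ\|/\|x^\circ\|_2]\le2\mu/\sqrt n$. Each of the following four events therefore fails with probability at most $1/20$:
$$\max_{x\in X}\|\mathbf Vx\|_2\le C(\mu_*+r_2\sqrt k),\qquad\max_j\|v_j\|_*\le\mu_*+ar_2,$$
$$s_{\min}(\mathbf V)\ge\sqrt n/2,\qquad\|x^\circ\|\le40\mu\|x^\circ\|_2/\sqrt n.$$
Assume that all four hold.

*Claim 1.* We have $0\le\varphi'\le\delta$ and $0\le\varphi''\le1$ almost everywhere. Also $\|\nabla\Pi\|_2\le a$ and $0\preceq\nabla^2\Pi\preceq(a^2/\delta)\mathbf I$. Along any line with direction $u$, the second derivative of $\bar f$ is therefore at most
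$$6\|\mathbf Vu\|_2^2+4ka^2\|u\|_2^2\le C(\mu_*^2+ka^2r_2^2)\|u\|^2$$
almost everywhere. For a convex function on $\mathbb R^n$, this gives the stated Lipschitz constant.

*Claim 2.* We have $\|\nabla f_j\|_*\le\delta(2\mu_*+3ar_2)\le C\delta a\mu_*$. The variance of $\xi/\alpha$ is $(1-\alpha)/\alpha$.

*Claim 3.* We have $\|x^\circ\|_2\le8\delta k^{3/2}/\sqrt n$. Hence $x^\circ\in X$ and $\Pi(x^\circ)\le5\delta/4$. All the $y_j(x^\circ)$ are equal, so every $f_j(x^\circ)$ vanishes and $\bar f(x^\circ)\le k\delta^2/4$.

If $|y_k(x)|\le\Pi(x)/2$, the $k$ arguments of $\varphi$ sum to at least $4k\delta-2k\Pi(x)$. Since $\varphi(t)\ge\delta t/2-\delta^2/8$, we obtain $\bar f(x)\ge7k\delta^2/8$. ∎

### H. Proof of Theorem 2

Take $k=\lceil40S\log(2m)\rceil$ and $\alpha=\min\{1,k/(80m_rT)\}$. Then $a^2\le C\log(2mT)$, and the dimension hypothesis of Lemma 4 holds. Choose
$$\lambda=\frac1C\min\Big\{\frac L{\mu_*^2+ka^2r_2^2},\ \frac{\sigma\sqrt k}{\delta a\mu_*\sqrt{m_rT}}\Big\}.$$
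On the event of Lemma 4, the instance is admissible.

Treat the output as one last query. Say that one query *precedes* another if the communication schedule lets its answer reach the second node before the second query is made. Call a query a *success* if its sample has $\xi=1$. The *level* of a query is the largest number of successes on a chain of queries preceding it.

*The output has level below $k$ with probability at least $19/20$.* If $S=T$, this is certain, because a chain contains at most $T$ oracle calls.

Otherwise, cut time at every $(r+1)$th communication round. This gives at most $S$ windows. Within a window, a chain stays in the radius-$r$ ball around its first node. If the window has $t$ data-acquisition rounds, the number $N_i$ of successes in the ball around node $i$ satisfies $Ee^{N_i}\le e^{2\alpha m_rt}$. Hence
$$E\max_iN_i\le\log m+2\alpha m_rt.$$
The expected level of the output is thus at most $S\log m+2\alpha m_rT\le k/20$. Markov's inequality proves the claim.

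*Links beyond the current level stay hidden.* Condition on the algorithm's randomness and on all samples $\xi$, which fixes all levels. Call a query $x$ of level $i$ *typical* if $|y_l(x)|\le\Pi(x)/2$ for every $l>i$.

For a typical query, $j(x)\le i+1$, and $j(x)$ is determined by $x$ and $v_1,\dots,v_i$. The terms $f_l$ with $l>j(x)$ have zero gradient at $x$. The term $f_{j(x)}$ is removed from the answer when $\xi=0$. The answer is therefore given by a formula that involves only $x$, $\xi$, and the vectors $v_l$ with $l\le i+\xi$.

Consider a surrogate run that uses this formula for every query. By induction along the precedence order, each surrogate query of level $i$ depends only on $v_1,\dots,v_i$. For $l>i$, the variable $y_l(x)$ is then conditionally $\mathcal N(0,\|x\|_2^2)$. Since $\Pi(x)\ge a\|x\|_2$, the probability that some surrogate query is atypical is at most
$$2k(mT+1)e^{-a^2/8}\le1/20.$$
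If all surrogate queries are typical, the two runs coincide.

With probability at least $7/10$, then, the event of Lemma 4 holds and $|y_k(\hat x)|\le\Pi(\hat x)/2$. Some fixed admissible choice of $v_1,\dots,v_k$ therefore has expected error at least $\frac7{10}\cdot\frac58\lambda k\delta^2$. Finally,
$$\lambda k\delta^2\ge\frac1C\min\Big\{\frac L{\chi^2k^2(1+a^2k/d_*)},\ \frac\sigma{\chi a\sqrt{m_rT}}\Big\},$$
which gives the theorem. ∎

### I. Proof of Corollary 2

Let the norm be balanced and let $x\in X$. Averaging $|x|$ over the permutation group shows that $(\|x\|_1/n)\mathbf 1\in X$. Therefore
$$\sqrt d=\max_{x\in X}\|x\|_1=n/\|\mathbf 1\|.$$

*Sufficiency.* The polytope $\mathrm{conv}\{\pm\sqrt d\,e_i\}$ contains $X$ and has $N=2n$ and $R^2=d$. For the simplex, take $\mathcal P=X$ and $R=1$.

If $d\ge(mT)^{1/4}$, apply the second part of Corollary 1. Otherwise $S_1=O(S^\star)$, and we apply the first part. On a fully connected graph take $J=m$, and on a cycle take $J=\Delta=\lfloor m/2\rfloor$. With long messages take $J=\lceil(S^\star)^2\rceil$. In this last case $JS_1=O((mT)^{3/4})$, so the sample condition of Corollary 1 holds.

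*Necessity.* A sign-invariant norm and its dual are monotone in the absolute values of the coordinates. Jensen's inequality and $E\|g\|_\infty\le\sqrt{2\log(2n)}$ therefore give
$$\sqrt{2d/\pi}\le\mu_*\le\sqrt{2d\log(2n)},\qquad\mu\le n\sqrt{2\log(2n)/d}.$$
Since $r_2=1$, we have $d_*\ge2d/\pi$ and $\chi\le2\log(2n)$.

Choose $r$ so that $m/m_r$ exceeds a sufficiently large polylogarithmic factor and $r+1=\tilde\Omega(\Delta)$. If $\Delta$ is polylogarithmic, $r=0$ works. In a vertex-transitive graph, packing disjoint balls along a longest geodesic gives $m_r\le m(2r+1)/\Delta$, so such an $r$ again exists.

Let $S$ be as in Theorem 2. If $S\ge S^\star$, then (8) holds. Otherwise Theorem 2 applies, and its second term exceeds the order-optimal error. Order optimality then forces
$$\min\{S^{-2},\,dS^{-3}\}=\tilde O\big((mT)^{-1/2}\big).$$
Thus $S=\tilde\Omega(S^\star)$. The hypothesis on $m$ absorbs the additive 1 in the definition of $S$, which gives (8).

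For the simplex, let $n'=\lfloor n/2\rfloor$. The map $x\mapsto(x_i-x_{i+n'})_{i\le n'}$ sends $\Sigma_n$ onto the $\ell_1$ ball in $\mathbb R^{n'}$ and has $\ell_1$ operator norm 1. Composing the hard instance with this map preserves the smoothness and variance bounds, so the lower bound transfers. ∎
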